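# On the Rates of Convergence of the Gibbs Sampler for Polynomial Potentials in $R^d$

Claude

*Autonomous unpublished manuscript*

The Gibbs sampler is studied for a density proportional to $\exp(-V)$, where $V$ is a polynomial tending to infinity at infinity. Without any convexity, it is shown to converge from every initial point at least as fast as $\exp(-cn^\delta)$ for some $\delta>0$. For rational coefficients and $d\geqslant4$, the exponents that occur are determined completely. The distance to equilibrium, averaged over the initial point, can be $\exp(-n^{\delta+o(1)})$ with $0<\delta\leqslant1$ exactly when $\delta$ is the limit of a computable sequence of rationals. Lower and upper exponents are characterized in the same way. The proof realizes certain nonlinear autoregressions in the tails of a Gibbs sampler.

*AMS subject classifications:* 60J22, 65C05, 03D78.

*Key words and phrases:* Gibbs sampler, polynomial potential, subgeometric convergence, weak Poincaré inequality, nonlinear autoregression, reversible computation.

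## 1. INTRODUCTION

A simulation by the Gibbs sampler is justified by a bound on its distance to equilibrium. Such bounds are usually obtained under convexity, or one model at a time. This paper asks which rates of convergence are possible when the density is proportional to $\exp(-V)$ and $V$ is an arbitrary *coercive* polynomial, that is, $V(X)\to\infty$ as $|X|\to\infty$.

Geometrical convergence was proved by Amit [1] for bounded perturbations of Gaussian densities. Hwang and Sheu [14] proved it for bounded perturbations of potentials whose Hessian lies between two positive constants. Quantitative bounds under log-concavity or isoperimetry are in [4, 11], and the spectral gaps of different scans are compared in [7]. Tail conditions for Metropolis-type algorithms are in [9, 20]. Gibbs samplers that fail to converge geometrically are studied in [19]. Slower rates are commonly derived from weak Poincaré inequalities [2, 10, 21].

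Let $P$ be the transition probability of one sweep and $\mu$ the given distribution. Put

$$\beta(n)=\int\|P^n(X,\cdot)-\mu\|_{\rm var}\,\mu(dX).$$

For large $n$ define $\delta(n)\leqslant 1$ by

$$\beta(n)+e^{-n}=\exp(-n^{\delta(n)}).$$

The *lower and upper exponents* of $V$ are $\delta_-=\liminf\delta(n)$ and $\delta_+=\limsup\delta(n)$. Both equal 1 in the situation of [14].

We prove two results. First, $\delta_->0$ for every coercive polynomial in every dimension. The bound holds from every initial point, and it gives the central limit theorem for all functions of polynomial growth.

Second, for rational coefficients and $d\geqslant4$, nothing else restricts the exponents except that $\beta(n)$ can be computed. The pairs $(\delta_-,\delta_+)$ are exactly the pairs

$$(\liminf\alpha_m,\ \limsup\alpha_m),$$

where $(\alpha_m)$ is a computable sequence of rationals in $(0,1]$ bounded away from zero. Thus some polynomial in four variables has $\beta(n)=\exp(-n^{1/\pi+o(1)})$. For another the exponent is a noncomputable number, and for a third $\delta(n)$ oscillates between $1/100$ and $1$. Characterizations of this kind are known for the entropies and growth exponents of multidimensional shifts of finite type [12, 17], which suggested the form of the statement. We know of none for a sampling algorithm.

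Our starting point is the representation in [14] of the Gibbs sampler as a deterministic map plus an innovation. We use it in the opposite direction. Given a suitable piecewise affine map $T$ of the plane, we build a polynomial whose Gibbs sampler, at height $V\approx E$, imitates

$$Y^{(n+1)}=T^{\epsilon_n}(Y^{(n)})+\eta^{(n)},\qquad \epsilon_n\in\{0,\pm1\},\qquad|\eta^{(n)}|\approx E^{-b/2}.$$

The sampler stays at this height until $Y^{(n)}$ leaves the domain of $T$. As in Moore [18], $T$ encodes a Turing machine. As in [3], the noise destroys all but a logarithmic number of cells of its tape. The time spent at height $E$ is therefore governed by the time for which the machine can run in that space, and this can be prescribed. The precise form of this picture is a pair of estimates, Lemmas 4.3 and 4.4.

Section 2 contains the assumptions and general estimates. The convergence theorem is in Section 3, and the characterization of the exponents is in Section 4. The machine is constructed in the Appendix.

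## 2. ASSUMPTIONS AND PRELIMINARY RESULTS

Let $\mu$ have density proportional to $\exp(-V)$ on $R^d$. We assume the following condition.

(H) $V$ is $C^1$, $V\geqslant1$, the critical points of $V$ form a bounded set, and for some $C_0,\kappa\geqslant1$,

$$|X|+|\nabla V(X)|\leqslant C_0V(X)^\kappa\qquad\forall X\in R^d.$$

A coercive polynomial satisfies (H) after a constant is added. Indeed, $\min_{|X|=r}V$ is a semialgebraic function of $r$ tending to infinity, so it eventually exceeds a positive power of $r$. Also, a polynomial has finitely many critical values. See [6] for both facts.

A *$k$-line* is a line parallel to the $k$th axis. The kernel $P_k$ resamples the $k$th coordinate from the conditional distribution on the $k$-line, and $P=P_1\cdots P_d$. The variational distance is the supremum over sets, and $\|\cdot\|$ is the norm of $L^2(\mu)$. Positive constants $c,C$ may depend on $V$ and change from line to line.

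For bounded measurable $f$ put

$$u_k=f-P_kf,\qquad |u|^2=\sum_ku_k^2,\qquad \mathcal E(f)=\sum_k\|u_k\|^2 .$$

If $X$ and $X'$ lie on the same $k$-line, then

$$f(X)-f(X')=u_k(X)-u_k(X').\tag{2.1}$$

The first lemma is immediate from (H).

**LEMMA 2.1.** (i) *$\mu(V\geqslant E)\leqslant CE^{\kappa d}e^{-E}$ for $E\geqslant1$. For each $\eta>0$, the integrals of $e^{-\eta V}$ over $k$-lines are uniformly bounded.*

(ii) *$V$ changes by at most 1 within distance $cV(X)^{-\kappa}$ of $X$. Hence the integral of $e^{-V}$ over a $k$-line through $X$ is at least $cV(X)^{-\kappa}e^{-V(X)}$.*

**LEMMA 2.2.** *If $R$ is a cube and $f_R$ is the Lebesgue mean of $f$ on $R$, then $\|1_R(f-f_R)\|^2\leqslant C_R\,\mathcal E(f)$.*

*Proof.* Join two independent uniform points of $R$ by changing one coordinate at a time. Each intermediate point is uniform. Apply (2.1), and note that the density of $\mu$ is bounded above and below on $R$. ∎

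Fix $\theta<1$ and $b\geqslant0$. Let $\Gamma_k$ be the set of $X$ such that the minimum of $V$ on the $k$-line through $X$ is at most $\theta V(X)$.

**LEMMA 2.3.** *If $0\leqslant w\leqslant\min(W,V^b)$ for a constant $W$, and $w$ vanishes outside $\Gamma_k\cap\{V\geqslant L\}$, then*

$$\int wf^2\,d\mu\leqslant2W\mathcal E(f)+\eta(L)\|f\|^2,$$

*where $\eta(L)\to0$ as $L\to\infty$, independently of $w$, $W$ and $f$.*

*Proof.* The left side is at most $2W\|u_k\|^2+2\int(P_kw)(P_kf)^2d\mu$. Apply Lemma 2.1(ii) at the minimum point of a line. It shows that $P_kw$ is at most $C$ times the integral of $1_{\{V\geqslant L\}}V^{b+\kappa}e^{-(1-\theta)V}$ over that line. This tends to zero uniformly by Lemma 2.1(i). ∎

Let $\tau(E)$ be the least number $\tau\geqslant1$ such that

$$\operatorname{Var}_\mu f\leqslant\tau\,\mathcal E(f)+e^{-E/2}\qquad\text{whenever }0\leqslant f\leqslant1.$$

The next lemma turns this weak Poincaré inequality into a pointwise bound. Its first step is the usual estimate for products of projections [5, 7].

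**LEMMA 2.4.** *If $E$ is large and $n\geqslant d^2E\tau(E)$, then*

$$\|P^{n+1}(X,\cdot)-\mu\|_{\rm var}\leqslant Ce^{V(X)/2-cE}\qquad\forall X.$$

*In particular, $\beta(n+1)\leqslant Ce^{-cE}$.*

*Proof.* The squared norms of the $d$ increments of the sequence $f,P_df,P_{d-1}P_df,\dots,Pf$ add up to $\|f\|^2-\|Pf\|^2$. Since $\|u_k\|\leqslant\|f-P_k\cdots P_df\|$, we obtain

$$\mathcal E(f)\leqslant d^2(\|f\|^2-\|Pf\|^2).$$

Let $0\leqslant f\leqslant1$ and $v_n=\operatorname{Var}_\mu P^nf$. Then $v_n-e^{-E/2}\leqslant d^2\tau(E)(v_n-v_{n+1})$. Hence $v_n\leqslant2e^{-E/2}$ for the stated $n$.

Put $L_k=8^{k-d-1}E$. By Lemma 2.1, the $k$th update moves a point of $\{V\leqslant L_{k-1}\}$ out of $\{V\leqslant L_k\}$ with probability at most $Ce^{2L_{k-1}-L_k/2}\leqslant Ce^{-L_0}$. So a sweep from a point with $V(X)\leqslant L_0$ stays in $\{V\leqslant E/8\}$, except with probability $Ce^{-L_0}$.

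On that event each conditional density is at most $CE^\kappa$. The density of the sweep with respect to $\mu$ is then at most $CE^{\kappa d}e^{E/8}$. Therefore

$$|P^{n+1}f(X)-\mu(f)|\leqslant Ce^{-L_0}+CE^{\kappa d}e^{E/8}v_n^{1/2}\leqslant Ce^{-cE}.$$

For $V(X)>L_0$ the assertion is trivial if $c$ is small. Finally, $e^{V/2}\in L^1(\mu)$. ∎

For lower bounds we use a change of measure of Donsker–Varadhan type, since $P$ is not reversible.

**LEMMA 2.5.** *Fix $C_1$. Let $0\leqslant f\leqslant1$, and suppose that $V\geqslant E$ on every coordinate line meeting $\Omega=\{f>0\}$. Suppose also that*

$$\|f\|^2\geqslant E^{-C_1}e^{-E},\qquad\mathcal E(f)\leqslant\lambda\|f\|^2,\qquad\lambda\geqslant E^{-C_1}.$$

*If $E$ is large, then $\beta(n)\geqslant e^{-2E}$ for $n\leqslant cE/(\lambda\log E)$.*

*Proof.* Put $H_k=\int f^2\log(f^2/P_kf^2)\,d\mu$. On a $k$-line, for every constant $w>0$,

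$$P_k\Big[f^2\log\frac{f^2}{P_kf^2}\Big]\leqslant P_k\Big[f^2\log\frac{f^2}{w^2}-f^2+w^2\Big].$$

On lines with $P_kf>0$ take $w=P_kf+\eta$, where $\eta=E^{-C_2}$. For $0\leqslant z\leqslant1/\eta$, Taylor's formula gives

$$z^2\log z^2-z^2+1\leqslant2(1+\log\eta^{-1})(z-1)^2.$$

Use this with $z=f/w$. If $C_2$ is large, Lemma 2.1(i) yields

$$\sum_kH_k\leqslant C\log E\,\big(\mathcal E(f)+\eta^2\mu(V\geqslant E)\big)\leqslant C\lambda\log E\,\|f\|^2.$$

Consider $n$ sweeps of the stationary Gibbs sampler for the distribution $f^2\mu/\|f\|^2$. This chain stays in $\Omega$. By the chain rule, its relative entropy with respect to the stationary sampler for $\mu$ is at most $-\log\|f\|^2+n\sum_kH_k/\|f\|^2$. Jensen's inequality gives

$$\mathbb P_\mu(X^{(0)}\in\Omega,\ X^{(n)}\in\Omega)\geqslant\|f\|^2e^{-Cn\lambda\log E}\geqslant E^{-C_1}e^{-3E/2}.$$

The left side is at most $\beta(n)+\mu(\Omega)^2$, and $\mu(\Omega)^2\leqslant CE^{2\kappa d}e^{-2E}$. ∎

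## 3. STRETCHED EXPONENTIAL CONVERGENCE OF THE GIBBS SAMPLER

The following proof uses paths in sublevel sets, as is customary in simulated annealing [13].

**THEOREM 3.1.** *Assume* (H) *and put $\delta=1/(1+4\kappa d)$. Then*

$$\|P^n(X,\cdot)-\mu\|_{\rm var}\leqslant C\exp\big(\tfrac12V(X)-cn^\delta\big)$$

*for all $X$ and $n$. In particular, $\delta_->0$ for every coercive polynomial.*

*Proof.* Fix a cube $R$ containing the unit neighborhood of the critical points. Let $E$ be large, and divide $R^d$ into closed cubes of side $cE^{-\kappa}$. At most $N=CE^{2\kappa d}$ of them meet $\{V\leqslant E+1\}$, and $V$ oscillates by at most 1 on each of these.

Let one of the cubes, $Q$, contain a point $X$ with $V(X)\leqslant E$. The component of $\{V<V(X)+1\}$ containing $X$ is bounded, so it contains a local minimum of $V$. Hence $Q$ is joined to a cube inside $R$ by a chain of at most $N$ distinct cubes on which $V\leqslant V(X)+2$, with consecutive cubes sharing a face.

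Translate $Q$ along this chain and apply (2.1). The density of $\mu$ on $Q$ is at most $e^3$ times its density anywhere on the chain. Thus

$$\|1_Q(f-f_R)\|^2\leqslant C\|1_R(f-f_R)\|^2+CN\mathcal E(f)\leqslant CN\mathcal E(f),$$

by Lemma 2.2. Summing over $Q$ gives, for $0\leqslant f\leqslant1$,

$$\operatorname{Var}_\mu f\leqslant CN^2\mathcal E(f)+\mu(V>E).$$

So $\tau(E)\leqslant CE^{4\kappa d}$. Take $E=cn^\delta$ in Lemma 2.4. ∎

**COROLLARY 3.2.** *Assume* (H), *and let $h$ be measurable with polynomial growth. From every initial point, $n^{-1/2}\sum_{i\leqslant n}(h(X^{(i)})-\mu(h))$ converges to a centered, possibly degenerate, normal law.*

*Proof.* For a Harris ergodic chain it suffices that $\|P^n(X,\cdot)-\mu\|_{\rm var}\leqslant M(X)\rho_n$ with $M\in L^1(\mu)$, $\sum\rho_n^{1/3}<\infty$ and $h\in L^3(\mu)$; see [15]. These conditions follow from Theorem 3.1 and Lemma 2.1. ∎

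*Remark.* Multiplying the density by a function bounded above and away from zero changes only the constants in Lemmas 2.2 and 2.4 and in the argument above. Theorem 3.1 therefore also covers bounded perturbations.

## 4. THE EXPONENTS OF THE GIBBS SAMPLER

We first describe a machine, then a planar map, and then a polynomial.

A *configuration* $(q,\omega_1,\omega_2)$ consists of a state $q\in\{1,\dots,Q\}$ and two infinite words over $\{1,\dots,A\}$. The words are the two halves of a tape, read outward from the head. For finite words $v_1,v_2$, the *cylinder* $(q,v_1,v_2)$ is the set of configurations with this state and these prefixes.

A *rule* $(q,v_1,v_2)\to(q',w_1,w_2)$ replaces the state and the prefixes. We require $|v_1|+|v_2|=|w_1|+|w_2|$, and the head moves by $|w_1|-|v_1|=\pm1$. A *reversible machine* is a finite set of rules whose left cylinders are disjoint and whose right cylinders are disjoint. It halts when no rule applies.

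**LEMMA 4.1.** *There is an absolute constant $A$ with the following property. Let $(g_m)$ be a computable sequence of rationals in $[0,1]$ with $g_{m+1}-g_m\to0$. Then one can construct a reversible machine with $A$ letters, and a nondecreasing function $m(j)\to\infty$ with $m(2j)\leqslant m(j)+1$, such that $g(j)=g_{m(j)}$ satisfies:*

(i) *For every $j\geqslant2$ and every configuration, either the machine halts within $N(j)=2^{(g(j)+o(1))j}$ steps, or its head visits more than $j$ cells within $j^C$ steps.*

(ii) *For every large $j$ there is a run of nonhalting configurations $c_0,\dots,c_N$, with $N\geqslant\max(4,2^{(g(j)-o(1))j})$, whose head stays in $j$ cells. No two of them have the same state, head position and tape.*

The proof is in the Appendix. Note that $g(j')-g(j)\to0$ whenever $j\to\infty$ and $j'/j$ stays between two positive constants.

Fix $B=2^p>4A+2$, so that $p$ is also an absolute constant. For a letter $a$ put $\psi_a(z)=(z+2a)/B$. For a word $v=a_1\cdots a_l$ put $\psi_v=\psi_{a_1}\circ\dots\circ\psi_{a_l}$. The intervals $\psi_a[0,1]$ are disjoint and lie in $(0,\frac12)$. To a cylinder $(q,v_1,v_2)$ associate the map

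$$\Psi(z_1,z_2)=\big(2q+\psi_{v_1}(z_1),\ 2q+\psi_{v_2}(z_2)\big).$$

The *box* of the cylinder is $\Psi([0,1]^2)$. Its *triangle* is the image of $\{z_1,z_2\geqslant0,\ z_1+z_2\leqslant1\}$. Disjoint cylinders have disjoint boxes.

Number the rules $i=1,\dots,J$. Let $\Psi_i,\Delta_i$ be the map and triangle of the left cylinder of rule $i$, and $\Psi_{-i},\Delta_{-i}$ those of its right cylinder. Define

$$T=T_i=\Psi_{-i}\circ\Psi_i^{-1}\quad\text{on }\Delta_i,\qquad i=1,\dots,J.$$

Then $T$ is injective and preserves area. A point $y\in[2q,2q+1]^2$ has two *words*, finite or infinite: the $k$th is the longest $v$ with $y_k-2q\in\psi_v[0,1]$. On $\Delta_i$, the map $T$ acts on these words by rule $i$. Hence the orbit of $y$ follows an initial part of the run of any configuration extending its words.

Let $D$ exceed the lengths of all words in the rules. Let $K$ be the union of the boxes of those cylinders with $|v_1|=|v_2|=D$ that lie in a left cylinder. Define $K_+$ likewise with $D+1$. Then $K_+\subset\operatorname{int}K$, and $K$ lies in the domain of $T$. Since $\psi_a[0,1]\subset(0,\frac12)$, the compact set $K$ meets no side of any $\Delta_{\pm i}$. It also meets none of the lines extending their horizontal and vertical sides.

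Next we build a surface in $R^3$. Let $\Delta_0=\{y_1,y_2\geqslant0,\ y_1+y_2\leqslant4Q+3\}$, which contains all the boxes in its interior. For $|i|\leqslant J$ write

$$\Delta_i=\{\ell_{i0}\geqslant0,\ \ell_{i1}\geqslant0,\ \ell_{i2}\geqslant0\}.$$

Here $\ell_{i0}$ is a rational affine function vanishing on the hypotenuse, and $\ell_{ik}(y)=y_k-\text{const}$ for $k=1,2$. For a triple of *labels* $(i_0,i_1,i_2)$, consider the points $x=(x_0,x_1,x_2)$ such that, for some $y$,

$$(x_k-Mi_k)^2=\ell_{i_kk}(y),\qquad k=0,1,2.\tag{4.1}$$

We use the following triples:

$$\begin{aligned}&\text{ground pieces:}&&(0,0,0),\quad(0,i,0),\quad(0,i,i),&&1\leqslant|i|\leqslant J;\\&\text{bridge pieces:}&&(i,i,i),\quad(i,-i,i),\quad(i,-i,-i),&&1\leqslant i\leqslant J.\end{aligned}$$

In a bridge piece, $y$ is replaced by $T_iy$ in the equations with label $-i$. This multiplies $\ell_{ik}(y)$ by a positive constant.

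Eliminating $y$ shows that each piece is an ellipsoid. Choose the integer $M$ so large that pieces with different $k$th labels have disjoint projections on the $k$th axis. Let $Z$ be the union of the pieces, and $F$ the product of their defining quadratics. Then $Z=\{F=0\}$ and $\nabla F\neq0$ on $Z$.

The equations with $k=1,2$ determine the *position* $y=y(x)$ for every $x$ near a piece. A ground point is *attached* to its position. A bridge point with position $y$ is attached to both $y$ and $Ty$.

**LEMMA 4.2.** (i) *Two points of $Z$ differing in one coordinate have the same position, except that from $(i,-i,-i)$ to $(0,-i,-i)$ the position changes from $y$ to $T_iy$. For points within a small distance $\rho$ of $Z$, the same holds up to an error $C\rho$.*

(ii) *Two points attached to the same $y\in K$ are joined by a bounded number of changes of one coordinate, through points attached to $y$.*

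(iii) *At points attached to $K$, the right sides of* (4.1) *are bounded away from zero. Hence there $\partial F/\partial x_0\ne0$, and the position is a local diffeomorphism with bounded multiplicity and with Jacobian bounded above and below.*

*Proof.* The two unchanged coordinates keep their labels, and any two of the equations (4.1) determine $y$. Inspection of the list of triples now gives (i).

For (ii), move along the chain

$$(0,0,0),\ (0,i,0),\ (0,i,i),\ (i,i,i),\ (i,-i,i),\ (i,-i,-i),\ (0,-i,-i),\ (0,-i,0),\ (0,0,0)$$

to the end at which the position is $y$. All equations met are solvable, since the new right sides are nonnegative. Then change the signs of the coordinates as needed.

Part (iii) holds because $K$ avoids the sides and lines mentioned above. ∎

Let $Z_+$ consist of the points of $Z$ attached only to points of $K_+$. Let $Z_-$ consist of those attached to no point of $\operatorname{int}K$. These sets are compact, and by Lemma 4.2(i) their projections on the $(x_1,x_2)$-plane are disjoint.

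By the Weierstrass theorem there is a rational polynomial $H(x_1,x_2)$ with $H>3$ on $Z_+$ and $|H|<\frac14$ on $Z_-$. Put $G=\frac14+H^2+\eta(x_1^{2l}+x_2^{2l})$, with $l>\deg H$ and $\eta>0$ a small rational. Then

$$G>9\ \text{ on }Z_+,\qquad G<\tfrac12\ \text{ on }Z_-.\tag{4.2}$$

For an integer $b\geqslant2$ define a polynomial in $X=(s,t,x_1,x_2)$ by

$$V=1+s^2+\big(1+(t-s)^2\big)G(x_1,x_2)+s^{2b}F(x_0,x_1,x_2)^2,\qquad x_0=s^{b+1}(t-s).\tag{4.3}$$

It is coercive and has rational coefficients. For large $s$, the last term holds $x$ within about $|s|^{-b}$ of $Z$, and this ties $s$ to $t$. The sampler can break the tie by sending $s$ near 0, but this lowers $V$ only where $G<1$.

For large $E$ put

$$g=g(\lceil\log E\rceil),\qquad\gamma=\gamma(E)=\frac{bg}{p+g},\qquad j_E=\Big\lceil\frac{b\log_2E}{2(p+g)}\Big\rceil.$$

For $j=j_E$ we have $g(j)=g+o(1)$, and therefore

$$2^{2g(j)j}=E^{\gamma+o(1)},\qquad B^{-2j}E^b=E^{\gamma+o(1)}.\tag{4.4}$$

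**LEMMA 4.3.** *For the potential* (4.3), *$\tau(E)\leqslant E^{\gamma(E)+o(1)}$.*

**LEMMA 4.4.** *For the potential* (4.3), *$\beta(n)\geqslant e^{-2E}$ for all $n$ up to a bound of the form $E^{1+\gamma(E)-o(1)}$.*

We postpone both proofs and deduce the characterization.

**THEOREM 4.5.** *Let $d\geqslant4$. For real numbers $\alpha_-,\alpha_+$ the following are equivalent.*

(a) *There is a coercive polynomial on $R^d$ with rational coefficients whose Gibbs sampler has $\delta_-=\alpha_-$ and $\delta_+=\alpha_+$.*

(b) *$\alpha_->0$, and there is a computable sequence of rationals $\alpha_m\in(0,1]$ with $\liminf\alpha_m=\alpha_-$ and $\limsup\alpha_m=\alpha_+$.*

*In particular, for $0<\alpha\leqslant1$, the rate $\beta(n)=\exp(-n^{\alpha+o(1)})$ occurs for such a polynomial if and only if $\alpha$ is the limit of a computable sequence of rationals.*

*Proof.* Assume (a). Theorem 3.1 gives $\alpha_->0$. Condition (H) gives effective bounds on the tails of all normalizing integrals. So the joint density of the stationary chain $X^{(0)},\dots,X^{(n)}$ is a continuous function that can be computed to any accuracy on compact sets, uniformly in $n$. Its integral is 1, so it can be effectively approximated in $L^1$ by rational step functions.

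Now $\beta(n)$ is half the $L^1$ distance between the law of $(X^{(0)},X^{(n)})$ and the product of its marginals. Hence $\beta(n)$ can be computed to any accuracy, and so can $\delta(n)$ for large $n$. Rational approximations to $\delta(n)$ within $1/n$, taken in $(0,1]$, give (b).

Assume (b). Inserting $m$ equally spaced terms between $\alpha_m$ and $\alpha_{m+1}$, we may suppose that $\alpha_{m+1}-\alpha_m\to0$. Put $\gamma_m=1/\alpha_m-1$ and choose an integer $b\geqslant2$ with $b>(p+1)\sup\gamma_m$. Let

$$g_m=\frac{p\gamma_m}{b-\gamma_m}\in[0,1],\qquad\text{so that}\qquad\frac{bg_m}{p+g_m}=\gamma_m.$$

Apply Lemma 4.1 and form the potential (4.3).

Write $\alpha(n)=1/(1+\gamma(n))=\alpha_{m(\lceil\log n\rceil)}$. Fix a small $\eta>0$ and take $E=n^{\alpha(n)\pm\eta}$. Then $\gamma(E)=\gamma(n)+o(1)$. Lemmas 2.4, 4.3 and 4.4 give, for large $n$,

$$\exp(-2n^{\alpha(n)+\eta})\leqslant\beta(n)\leqslant C\exp(-cn^{\alpha(n)-\eta}).$$

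Thus $\delta(n)=\alpha(n)+o(1)$. The index $m(\lceil\log n\rceil)$ runs through all large integers, so (a) holds for $d=4$. Adding independent Gaussian coordinates does not change $\beta(n)$ for $n\geqslant1$. The last assertion is the case $\alpha_-=\alpha_+$, together with the displayed bounds. ∎

**COROLLARY 4.6.** *Let $d\geqslant4$ and let $\alpha\in(0,1)$ be rational. No recursively enumerable set of coercive rational polynomials on $R^d$ contains all those with $\delta_-=1$ and none with $\delta_+\leqslant\alpha$.*

*Proof.* The construction is effective, given a program for $(\alpha_m)$ and a positive lower bound. In particular, $Z_\pm$ are semialgebraic, so $G$ can be found by a search using Tarski's decision procedure. Given a program, let $\alpha_m=1$ if it has not halted after $m$ steps, and $\alpha_m=\alpha$ otherwise. A set as in the statement would enumerate the programs that never halt. ∎

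So no sound, mechanically checkable class of arguments, such as drift functions of a prescribed form, proves $\delta_->\alpha$ for all potentials with $\delta_-=1$.

*Remark.* The order of the coordinates in a sweep plays no role in the proofs. The degree of (4.3) depends on the sequence $(\alpha_m)$. We do not determine the exponents for $d=2,3$. The exponent 1 does not distinguish geometrical convergence from the rate $\exp(-n^{1-o(1)})$.

*Proof of Lemma 4.3.* By the implicit function theorem, $Z$ is covered by finitely many bounded open boxes with the following property. In each there is a direction $k$ with $|\partial F/\partial x_k|\geqslant c$, and every segment of the box in that direction meets $Z$ at distance at least $c$ from its ends. Let $U$ be their union.

*Step 1: descent away from $Z$.* We claim that for some $\theta\in[\frac45,1)$ and every $S_0$, each point with sufficiently large $V$ either lies in some $\Gamma_k$, or has $x\in U$ and $|s|\geqslant S_0$.

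Suppose first that $|(x_1,x_2)|$ exceeds a large constant. Then $F^2\geqslant1$, so one of the last two terms of (4.3) is at least $V/4$. Setting the larger of $|x_1|,|x_2|$ to zero reduces the $G$-term by a fixed factor and does not increase the $F$-term. Setting the largest of $|x_0|,|x_1|,|x_2|$ to zero reduces the $F$-term by a fixed factor and does not increase the $G$-term. Here $x_0$ is set to zero by replacing $t$ with $s$.

Suppose next that $(x_1,x_2)$ is bounded. There are three cases.

- If $|s|\leqslant1$, replacing $t$ with $s$ makes $V$ bounded.
- If $|s|>1$ and $x\notin U$, then $F^2\geqslant c(1+(t-s)^4)$, so $V\geqslant ct^4$. Replacing $s$ with 0 gives a value at most $C(1+t^2)\leqslant C\sqrt V$.
- If $|s|>1$ and $x\in U$, then $V\leqslant Cs^{2b}$, so $|s|$ is large.

This proves the claim. Also, if $x\in U$, $G<\frac34$ and $|s|$ is large, then replacing $s$ with 0 gives a value at most $\frac45s^2$. Such points lie in $\Gamma_1$.

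*Step 2: reduction to the plane.* Fix $s$ with $|s|$ large, and put $r=|s|^{-b}$ and $\omega=\exp(-F^2/r^2)$. Regard $f$ as a function of $x\in R^3$; the $t$-lines become $x_0$-lines. On $U$, the conditional density of $x$ is proportional to $\omega$ up to factors bounded independently of $s$. We shall prove

$$\int_Uf^2\omega\,dx\leqslant\Lambda(s)\int_U\big(|u|^2+f^21_{\{G<3/4\}}\big)\omega\,dx,\tag{4.5}$$

where

$$\Lambda(s)=C\min_{j\geqslant2}\,j^C\big(N(j)+B^{-j}|s|^b\big)^2.$$

On each of the segments used to define $U$, the integral of $\omega$ is at most $Cr$. Also $\omega\geqslant c$ within distance $r$ of $Z$. By (2.1),

$$\int_Uf^2\omega\leqslant C\int_U|u|^2\omega+C\int_{\operatorname{dist}(x,Z)\leqslant r}f^2.$$

For $z\in Z$ and a large constant $C_2$, define nonnegative functions by

$$\hat f(z)^2=r^{-3}\int_{|x-z|\leqslant2r}f^2,\qquad\hat u(z)^2=r^{-3}\int_{|x-z|\leqslant C_2r}\big(|u|^2+f^21_{\{G<3/4\}}\big).$$

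By Fubini's theorem, (4.5) follows from $\int_Z\hat f^2\leqslant\Lambda(s)\int_Z\hat u^2$, with surface measure and after adjusting the constant in $\Lambda$. Translating balls along the axes and using (2.1), we obtain

$$\begin{aligned}|\hat f(z)-\hat f(z')|&\leqslant\hat u(z)+\hat u(z')&&\text{if $z,z'$ differ in one coordinate},\\|\hat f(z)-\hat f(z')|&\leqslant6\hat u(z)&&\text{if }|z-z'|\leqslant(C_2-2)r,\\\hat f(z)&\leqslant\hat u(z)&&\text{if }G(z)\leqslant\tfrac23.\end{aligned}\tag{4.6}$$

For $y\in\Delta_0$ let $z(y)$ be the point of the piece $(0,0,0)$ with position $y$ and nonnegative coordinates. For $y\in K$ put $\varphi(y)=\hat f(z(y))$, and let $\varepsilon(y)$ be the sum of $\hat u$ over all points attached to $y$. Set both functions to zero outside $K$, and write $|\cdot|_2$ for the norm of $L^2(R^2)$.

Points not attached to $K$ lie in $Z_-$. So (4.2), (4.6) and Lemma 4.2(ii), (iii) give

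$$|\varepsilon|_2^2\leqslant C\int_Z\hat u^2,\qquad\int_Z\hat f^2\leqslant C|\varphi|_2^2+C\int_Z\hat u^2.\tag{4.7}$$

Moreover,

$$\varphi(y)\leqslant\varphi(Ty)+C\varepsilon(y)+C\varepsilon(Ty),\qquad y\in K,\tag{4.8}$$

$$|\varphi(\cdot+h)-\varphi|_2\leqslant C(1+|h|/r)|\varepsilon|_2,\qquad h\in R^2.\tag{4.9}$$

To see (4.8), let $y\in K\cap\Delta_i$ with $i>0$, and join $z(y)$ to a point $z$ of the piece $(i,-i,-i)$ with position $y$. If $Ty\in K$, continue to $z(Ty)$. Otherwise $z$ has the same $(x_1,x_2)$ as a ground point in $Z_-$, and the last line of (4.6) applies.

It suffices to prove (4.9) for $|h|\leqslant r$. The map $z(\cdot)$ is Lipschitz near $K$. If $y$ and $y+h$ are both in $K$, use the second line of (4.6). If exactly one of them is in $K$, its image is within $Cr$ of $Z_-$, and we use the third line.

*Step 3: use of the machine.* Let $H_n$ be the set of $y\in K$ whose orbit leaves $K$ within $n$ steps. Since $T$ is injective and preserves area, iteration of (4.8) gives

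$$|\varphi1_{H_n}|_2\leqslant Cn|\varepsilon|_2.\tag{4.10}$$

Fix $j\geqslant2$, and let $n=j^C$ be as in Lemma 4.1(i). For $k=1,2$ let $W_k$ be the set of $y\in K$ along whose orbit the head advances $j$ cells into the $k$th half of the tape within $n$ steps. The $k$th word of such a point has at least $j$ letters.

Add $B^{-j}$ to $y_k$. Except on a null set, this moves the $j$th digit into a gap between the intervals $\psi_a[0,1]$. The $k$th word is thereby cut to its first $j-1$ letters. The orbit of the new point follows the same rules as that of $y$ for as long as it exists, but it cannot advance $j$ cells. Hence the new point lies outside $K$ or in $H_n$. By (4.9) and (4.10),

$$|\varphi1_{W_k}|_2\leqslant C(n+B^{-j}/r)|\varepsilon|_2.$$

If $y\in K$ is not in $H_{N(j)+n+1}$, then by Lemma 4.1(i) the head visits more than $j$ cells within $n$ steps. Consider the first visit to one of the two extreme cells. It shows that $T^ly\in W_1\cup W_2$ for some $l\leqslant n$. Iterating (4.8) up to that time and summing over the possible values of $l$, we find

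$$|\varphi|_2\leqslant Cn^2\big(N(j)+B^{-j}/r\big)|\varepsilon|_2.$$

With (4.7), this proves (4.5).

*Step 4: conclusion.* The function $\Lambda(s)$ increases with $|s|$ and is at most $Cs^{2b}\leqslant CV^b$. By (4.4), $W=\Lambda(\sqrt E)\leqslant E^{\gamma+o(1)}$.

Integrate (4.5) over $S_0\leqslant|s|\leqslant\sqrt E$. By the end of Step 1, Lemma 2.3 applies to the term containing $1_{\{G<3/4\}}$. For a large $S_0$ independent of $E$, we get

$$\int_{x\in U,\ S_0\leqslant|s|\leqslant\sqrt E}f^2\,d\mu\leqslant CW\mathcal E(f)+\tfrac14\|f\|^2.$$

By Step 1, all other points of $\{V\leqslant E\}$ outside a large fixed cube $R$ lie in some $\Gamma_k$. Lemma 2.3 then gives, for $|f|\leqslant1$,

$$\|f\|^2\leqslant\|1_Rf\|^2+CW\mathcal E(f)+\tfrac12\|f\|^2+\mu(V>E).$$

Apply this to $f-f_R$, where $0\leqslant f\leqslant1$. Lemmas 2.1 and 2.2 yield $\tau(E)\leqslant CW$. ∎

*Proof of Lemma 4.4.* Put $S=\sqrt E$, $r=S^{-b}$ and $j=j_E$. Take the run $c_0,\dots,c_N$ of Lemma 4.1(ii). Consider the cylinder that specifies the state of $c_i$, the $j$ cells used by the run, and $D+1$ further cells on each side. Let $K_i$ be its box.

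Then $K_i\subset K_+$ and $TK_i=K_{i+1}$. The boxes have a common area $a\geqslant cB^{-j}$, and their sides are at least $cB^{-j}$. Boxes with the same head position are disjoint, so no point lies in more than $j$ of them.

Fix a nonzero Lipschitz function with values in $[0,1]$, supported in the unit square. Let $\varphi_i$ be its affine copy on $K_i$. Then $\varphi_{i+1}\circ T=\varphi_i$ on the domain of $T$. The function

$$\varphi=\frac1j\sum_{i=0}^N\sin\Big(\frac{\pi i}N\Big)\varphi_i$$

takes values in $[0,1]$, is positive on a set of area at most $Na$, and satisfies

$$\operatorname{Lip}\varphi\leqslant CB^j,\qquad|\varphi\circ T-\varphi|\leqslant\pi/N,\qquad\int\varphi^2\geqslant cNa/j^2.\tag{4.11}$$

Let $\rho=r\log^2S$. Define

$$f(X)=(1-|s^2-S^2|)_+\,\varphi(y(x))\qquad\text{if }s>0\text{ and }\operatorname{dist}(x,Z)\leqslant\rho,$$

and $f=0$ otherwise. Let $\Omega=\{f>0\}$.

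For $X\in\Omega$, the position lies in some $K_i$ with $0<i<N$. It is also within $C\rho$ of the triangle of positions of the nearby piece. Since $K$ avoids the boundary of that triangle, the position lies inside it. Hence $x$ has the same $(x_1,x_2)$ as a nearby point of $Z_+$, and $G>9$ on $\Omega$.

Integrate first in $x_0$, using Lemma 4.2(iii) and $dt=s^{-b-1}dx_0$. With $w=rS^{-b-2}e^{-E}$ we obtain

$$\mu(\Omega)\leqslant CwNa,\qquad\|f\|^2\geqslant cwNa/j^2\geqslant E^{-C}e^{-E}.\tag{4.12}$$

Let $X\in\Omega$, and let $X'$ lie on a coordinate line through $X$ with $V(X')\leqslant E+\log^2S$. Primes will denote quantities at $X'$. Unless the line is an $s$-line, $s'=s$.

On an $s$-line we have $9(t-s')^2\leqslant V(X')$, so $s'\geqslant S/2$. Then $|F(x')|\leqslant CS^{1-b}$, so $x_0'$ is bounded. It follows that $s'-s=O(S^{-b-1})$.

In both cases $|s'^2-s^2|\leqslant Cr$. Consequently $V\geqslant E-2$ on all coordinate lines meeting $\Omega$. Also $\operatorname{dist}(x',Z)\leqslant Cr\log S\leqslant\rho$, and $x,x'$ differ in one coordinate.

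We now apply Lemma 4.2(i) and (4.11). In the exceptional case of that lemma, the two positions are exactly $y$ and $T_iy$, and one of them is in $K$. Since $K$ avoids the sides of $\Delta_{\pm i}$, this forces $y\in\Delta_i$. Thus in all cases

$$|f(X)-f(X')|\leqslant\zeta:=C(1/N+B^j\rho).$$

By reversibility of $P_k$,

$$\|u_k\|^2\leqslant\int_\Omega\int(f(X)-f(X'))^2P_k(X,dX')\,\mu(dX)\leqslant\zeta^2\mu(\Omega)+\mu(V>E+\log^2S).$$

By Lemma 2.1(i) and (4.12), the last term is smaller than $\|f\|^2$ times any fixed negative power of $E$. Therefore (4.4) gives

$$\mathcal E(f)\leqslant Cj^2\zeta^2\|f\|^2\leqslant E^{-\gamma+o(1)}\|f\|^2.$$

Lemma 2.5, with $E-2$ in place of $E$, now gives the assertion. ∎

## APPENDIX

Here we prove Lemma 4.1. We build an ordinary Turing machine $\mathcal M$ that erases a prescribed fraction of the bits on its tape. We then let a reversible machine walk around the tree of configurations of $\mathcal M$. This last device is due to Lange, McKenzie and Tapp [16]. All configurations must be controlled, including those that no correct computation produces.

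Fix a universal machine, and let $e$ be a program printing $g_1,g_2,\dots$. Let $m(n)$ be the number of terms completed within $\lfloor\log_2n\rfloor$ steps, and put $g_0=0$. Then $m(2n)\leqslant m(n)+1$.

Given $e,i\leqslant n$, the inequality $i\leqslant g(n)n$ can be decided in space $O(\log n)$, with an absolute constant. It can therefore be decided in polynomial time by one fixed machine with finitely many counters bounded by $n$. This is the standard simulation that stores pieces of the work tape in counters [8].

We add a clock, made of further counters, which advances at each step of this procedure and halts everything on overflow. The procedure then terminates from every state and all counter values. With enough clock counters, a correct computation never overflows. The total number $k$ of counters is an absolute constant.

**DEFINITION A1.** The letters of $\mathcal M$ are two markers $\vdash,\dashv$, and ordinary letters consisting of a bit and a subset of $k$ pebbles. Thus $A=2+2^{k+1}$. A *block* of length $n$ consists of $\vdash$, then $n$ ordinary letters, then $\dashv$. It is *proper* if each pebble occurs exactly once. The pebbles then represent $k$ counters.

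The machine moves its head at each step and remembers the direction of its last move. It neither changes nor creates markers. It halts on entering $\vdash$ from the left or $\dashv$ from the right. Otherwise it turns back, or halts, at a marker.

It works in *rounds*, each made of a bounded number of monotone passes. In a round it goes to $\vdash$, passes to $\dashv$, and halts unless the block is proper. It then performs one operation: it tests a counter, moves a pebble by one cell, or sets the bit under a pebble to 0. An operation changes at most two cells, and its choice never depends on the bits.

The rounds form *stages*. With $i$ denoting the first counter, a stage does the following.

1. It resets the other counters and loads $e$ from the finite control, halting if $e>n$.
2. It decides whether $i\leqslant g(n)n$, and if so sets bit $i$ to 0.
3. It increases $i$, or halts if $i=n$.

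From now on the tape is fixed and the head moves. Join each configuration of $\mathcal M$ to its successor. The resulting graph has bounded degree.

A configuration is *inside* a block if the head is on one of its ordinary cells, or on one of its markers with a remembered direction pointing out of the block. By the rule on markers, all neighbors of a configuration inside a block are inside that block.

**LEMMA A2.** *Restrict the graph to configurations whose head lies in a given interval $W$ of $j\geqslant2$ cells. Each component is a tree. It has at most $j^C2^{g(n)n}$ vertices if it is inside a block of length $n$ contained in $W$, and at most $j^C$ vertices otherwise.*

*Proof.* Each round and each stage terminates if the head stays in $W$, and $i$ increases from stage to stage. So there is no directed cycle. Each vertex has at most one successor. Hence each component is a tree in which all runs lead to one root.

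A run may begin with an incomplete round, which changes at most two cells. Further changes occur only inside a proper block contained in $W$. There the pebbles occupy at most $k$ cells at any time. Only the first $\lfloor g(n)n\rfloor$ bits are erased, except for at most one bit in an initial incomplete stage.

Thus, apart from those first bits, the tape of any vertex differs from that of the root in a bounded number of cells. Counting these cells, their contents, the state and the head position gives the bounds. ∎

**DEFINITION A3.** A *dart* is a pair $(c,\epsilon)$, where $c$ is a configuration of $\mathcal M$ and $\epsilon$ is an edge at $c$. The edges at $c$ are determined by the state and the three cells around the head. Number them by a rule depending only on these data.

The *tour* sends $(c,\epsilon)$ to $(c',\epsilon')$, where $c'$ is the other end of $\epsilon$, and $\epsilon'$ follows $\epsilon$ cyclically at $c'$. This is a bijection of the darts. The machine $\mathcal M'$ follows the tour, but halts at the first dart of each halting configuration of $\mathcal M$.

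The state of $\mathcal M'$ records the state of $\mathcal M$ and an edge number. No rule applies if that number is invalid. A step reads a bounded number of cells and is injective. Hence $\mathcal M'$ is a reversible machine with $A$ letters, in the sense of Section 4.

*Proof of Lemma 4.1.* A periodic tour with its head in $W$ is a closed walk in a tree, so it traverses each of its edges in both directions. With each dart it therefore contains the next dart at the same vertex. It follows that it covers all darts of a whole component of the unrestricted graph. That component is a finite tree whose root is a halting configuration, so $\mathcal M'$ halts on this tour.

Consequently, a run of $\mathcal M'$ with its head in $W$ repeats no dart. Its length is at most a constant times the bound in Lemma A2.

Enlarge $C$ accordingly. Suppose that a run lasts $j^C$ steps and visits at most $j$ cells. Then it is inside a block of length $n\leqslant j$. It stays there, and halts within $j^C2^{g(n)n}$ steps. By considering $n\leqslant\eta j$ and $n>\eta j$ separately for small $\eta$, we see that

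$$\max_{n\leqslant j}g(n)n=(g(j)+o(1))j.$$

This proves (i).

For (ii), take a proper block of length $n=j-2$, at the beginning of a stage with $i=1$. All $2^{\lfloor g(n)n\rfloor}$ choices of the first $\lfloor g(n)n\rfloor$ bits lead to the same halting configuration. Its component is a finite tree inside the block. It has at least that many vertices, and also at least $n$. Started just after the halting dart, $\mathcal M'$ visits every dart of this tree once. Omitting the last dart gives the required run. ∎
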